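# A Short Proof of the Nash Gap Theorem through Exponential Rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Market equilibrium describes prices at which goods can be divided so that every buyer receives a best affordable bundle. To evaluate approximate equilibria, Ma et al. introduced the Nash Gap. Their main theorem states that, under market clearance and a price constraint, the gap is non-negative and vanishes exactly at equilibria. Their proof relies on the Eisenberg–Gale theorem and on the Kullback–Leibler divergence. We give a proof of a few lines that uses neither. One explicit rescaling makes every bundle affordable and leaves the Nash welfare unchanged, and both parts of the theorem follow from it. The only outside fact is $t\le e^{t-1}$, with equality only at $t=1$.

**Keywords:** market equilibrium · equilibrium measure · Nash welfare · homogeneous utility

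## 1 Introduction

In a Fisher market, buyers spend fixed budgets on a fixed supply of divisible goods. Numerical methods for large markets return an allocation and prices that are only approximately in equilibrium. One therefore needs a measure of error that can be evaluated without knowing a true equilibrium.

Ma et al. [7] proposed the *Nash Gap* for this purpose. It compares the welfare that buyers could afford at the given prices with the welfare that they receive from the given allocation. The result that they single out as their most important [7, Theorem 2] says that the gap is non-negative, and is zero precisely at equilibrium. This statement concerns one given pair of allocation and prices. Their proof nevertheless brings in a second pair, an exact equilibrium obtained from convex programming.

This paper works with the given pair alone. If a buyer's bundle costs $t$ times her budget, we multiply the bundle by $e^{1-t}$. She can afford the result, because $te^{1-t}\le1$. The Nash welfare does not change, because the exponents $1-t$ have budget-weighted mean zero. So the welfare of the given allocation is attained by affordable bundles, and the gap is non-negative.

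The contributions of this paper are as follows.

- We prove the Nash Gap theorem in full, including its equality case, from this one rescaling. The proof uses no existence theorem, no duality, and no entropy or mean inequality.
- The same argument covers zero prices, zero spending and zero utilities, with no separate cases. It does not use concavity, continuity or differentiability of the utilities.

## 2 Related Works

**Market equilibria and convex programs.** Eisenberg and Gale [2] showed that maximizing Nash welfare yields an equilibrium for linear utilities. Eisenberg [1] extended this to concave homogeneous utilities, and Gao and Kroer [3, Theorem 1] give a proof through Lagrange multipliers. Goktas, Zhao and Greenwald [6] have already studied this correspondence without concavity. Our contribution is the proof rather than the weaker hypotheses.

**The route through duality.** Goktas, Areyan Viqueira and Greenwald [5, Theorem 1] express the dual of the Eisenberg–Gale program in terms of indirect utilities. Under the price constraint, their formula identifies the Nash Gap with the duality gap divided by the total budget. The theorem can thus be deduced from [5] and [3]. On this route, the work lies in computing the dual function, for which [5] uses Euler's theorem, and in identifying optimal primal–dual pairs with equilibria. Behind both steps is the fact that, for homogeneous utilities, ordinary demand coincides with *Gale demand*, the set of maximizers of $B_i\log u_i(\mathbf z)-\langle\mathbf p,\mathbf z\rangle$; see [4, 8]. Our proof involves neither the program nor this auxiliary maximization.

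**The route through entropy.** The closest argument is that of Ma et al. [7, Appendix B]. They take an equilibrium allocation $\mathbf x^*$ and prove $\mathrm{LNW}(\mathbf x)\le\mathrm{LNW}(\mathbf x^*)\le\mathrm{LFW}(\mathbf p)$, in the notation of Section 4. The first inequality comes from the Eisenberg–Gale theorem. For the second, they scale each bundle to cost exactly its owner's budget, and recognize the change in welfare as a Kullback–Leibler divergence. We take from that proof the idea of testing a buyer's optimum against a multiple of her bundle.

Their argument can be shortened by applying its factor $1/t$ directly to $\mathbf x$. We regard this variant as folklore, and it is the shortest alternative that we know. It must treat buyers with $t=0$ separately. It also leaves a divergence term, which calls for Gibbs' inequality and its equality case. With the factor $e^{1-t}$, both the case distinction and the divergence term disappear, and the equality case needs only that an optimal bundle exhausts the budget. The saving over this variant is naturally smaller than the saving over the two published routes.

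**Pólya's argument.** The device of applying $t\le e^{t-1}$ term by term, so that the exponents cancel, comes from Pólya's proof of the inequality of arithmetic and geometric means; see [9, Chapter 2]. We build this device into the bundles themselves. We have not seen that rescaling used before.

## 3 Market Modelling

There are $n$ buyers and $m$ divisible goods, and we write $[k]=\{1,\dots,k\}$. Buyer $i$ has a budget $B_i>0$ and a utility function $u_i:\mathbb R^m_+\to\mathbb R_+$. Good $j$ has supply $Y_j>0$. Put $B_{\mathrm{total}}=\sum_i B_i$. In the contextual markets of [7], these data are determined by representations of the buyers and goods, which play no role in the theorem.

We assume only that, for every $i\in[n]$,
$$
u_i(\mathbf 1)>0,\qquad u_i(\alpha\mathbf z)=\alpha\,u_i(\mathbf z)\quad\text{for all }\alpha>0,\ \mathbf z\in\mathbb R^m_+ .
$$
Both conditions are among the standing assumptions of [7].

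An *allocation* is any matrix $\mathbf x\in\mathbb R_+^{n\times m}$, whose row $\mathbf x_i$ is the bundle of buyer $i$. At prices $\mathbf p\in\mathbb R^m_+$, a bundle $\mathbf z$ is *affordable* for buyer $i$ if $\langle\mathbf p,\mathbf z\rangle\le B_i$. A pair $(\mathbf x,\mathbf p)$ is a *market equilibrium* if it has the following two properties.

- *Buyer optimality:* for each $i$, the bundle $\mathbf x_i$ is affordable and maximizes $u_i$ among affordable bundles.
- *Market clearance:* for each $j$, we have $\sum_i x_{ij}\le Y_j$, with equality whenever $p_j>0$.

Ma et al. go on to require equality for every good. Everything below holds verbatim under either convention.

## 4 Performance Measures of Market Equilibrium

We first recall the measures defined in [7], with the conventions $\log0=-\infty$ and $\log\infty=\infty$.

**Definition 1 (Log Nash Welfare).** For an allocation $\mathbf x$, let
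$$
\mathrm{LNW}(\mathbf x)=\frac1{B_{\mathrm{total}}}\sum_{i\in[n]}B_i\log u_i(\mathbf x_i).
$$

**Definition 2 (Log Fixed-price Welfare).** For prices $\mathbf p$, let
$$
\tilde u_i(\mathbf p)=\sup\{u_i(\mathbf z):\mathbf z\in\mathbb R^m_+,\ \langle\mathbf p,\mathbf z\rangle\le B_i\},
\qquad
\mathrm{LFW}(\mathbf p)=\frac1{B_{\mathrm{total}}}\sum_{i\in[n]}B_i\log\tilde u_i(\mathbf p).
$$

**Definition 3 (Nash Gap).** Let $\mathrm{NG}(\mathbf x,\mathbf p)=\mathrm{LFW}(\mathbf p)-\mathrm{LNW}(\mathbf x)$.

The supremum agrees with the maximum in [7] whenever the latter exists. A small positive multiple of $\mathbf 1$ is affordable, so $\tilde u_i(\mathbf p)>0$. Hence $\mathrm{LFW}>-\infty$, while $\mathrm{LNW}<\infty$. The gap is therefore well defined in $(-\infty,\infty]$, and it is finite only when both welfares are finite.

### 4.1 Properties of Nash Gap

Prices meet the *price constraint* if $\sum_j p_jY_j=B_{\mathrm{total}}$. We can now state the main theorem.

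**Theorem 1 (Ma et al. [7, Theorem 2]).** *Suppose that $(\mathbf x,\mathbf p)$ satisfies market clearance and the price constraint. Then $\mathrm{NG}(\mathbf x,\mathbf p)\ge0$, and equality holds exactly when $(\mathbf x,\mathbf p)$ is a market equilibrium.*

The complete proof is in Appendix A. Its one outside ingredient is that the exponential function lies above its tangent line:
$$
t\,e^{1-t}\le1\quad\text{for all real }t,\text{ with equality only at }t=1. \tag{1}
$$

### 4.2 The Case of One Good

Some inequality of this kind must enter any proof. Take positive weights $w_i$ with sum $1$ and positive numbers $a_i$, and let $A=\sum_i w_ia_i$. Consider one good with supply $1$ and price $1$, and let $u_i(z)=z$, $B_i=w_i$ and $x_i=w_ia_i/A$. The hypotheses of Theorem 1 hold, and
$$
\mathrm{NG}=\log\sum_i w_ia_i-\sum_i w_i\log a_i .
$$
This pair is an equilibrium exactly when all the $a_i$ are equal. So Theorem 1 contains the weighted inequality of arithmetic and geometric means, with its equality case. In this market, our proof reduces to Pólya's.

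## 5 Conclusions and Future Work

The Nash Gap theorem follows from one rescaling that makes all bundles affordable and preserves Nash welfare. In particular, it does not depend on the existence of an equilibrium. The claim that some pair attains gap zero, which underlies the min–max identity [7, Corollary 1], is a separate existence statement that we do not reprove.

Ma et al. also bound the distance to equilibrium in terms of the gap, under smoothness and rank assumptions. It would be interesting to know whether exponential rescaling shortens those estimates as well.

## Appendix A: Proof of Theorem 1

*Proof.* For each buyer $i$, put
$$
t_i=\frac{\langle\mathbf p,\mathbf x_i\rangle}{B_i},\qquad \mathbf y_i=e^{1-t_i}\,\mathbf x_i .
$$
Market clearance and the price constraint give $\sum_iB_it_i=\sum_jp_jY_j=\sum_iB_i$. By homogeneity,
$$
\mathrm{LNW}(\mathbf y)=\mathrm{LNW}(\mathbf x)+\frac1{B_{\mathrm{total}}}\sum_iB_i(1-t_i)=\mathrm{LNW}(\mathbf x).
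$$
By (1), the bundle $\mathbf y_i$ costs $B_i\,t_ie^{1-t_i}\le B_i$, so $u_i(\mathbf y_i)\le\tilde u_i(\mathbf p)$ for every $i$. Hence
$$
\mathrm{NG}(\mathbf x,\mathbf p)=\mathrm{LFW}(\mathbf p)-\mathrm{LNW}(\mathbf y)\ge0 .
$$

If the gap is zero, then both welfares are finite and $u_i(\mathbf y_i)=\tilde u_i(\mathbf p)>0$ for every $i$. Thus $\mathbf y_i$ is optimal for buyer $i$. It costs exactly $B_i$, since otherwise a slightly larger multiple would be affordable and strictly better. By (1) we get $t_i=1$, so $\mathbf x_i=\mathbf y_i$ is optimal, and $(\mathbf x,\mathbf p)$ is a market equilibrium.

Conversely, at a market equilibrium $u_i(\mathbf x_i)=\tilde u_i(\mathbf p)$ for every $i$, so the gap is zero. ∎
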